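# An Optimal Reduction for Sequential Decision Making with Trajectory-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2023) showed that an algorithm with $N$ batches and regret $R(K)$ can be run under stochastic delays at an additive cost of $HN$ per unit of delay. Their argument needs every delay to be independent of the trajectory it holds back. We remove this requirement and determine the best possible reduction, up to logarithmic factors, for every delay tail, regret rate and number of batches. For independent delays, we improve their bound $R(K)/q+HNd_\tau(q)$ to $R(qK)/q+R(N)d_\tau(q)$. If delays depend on the trajectory and have conditional mean at most $\bar\tau$, an algorithm with regret $c\sqrt K$ yields expected regret $\tilde O(c\sqrt K+cN^{3/4}\bar\tau)$. The exponent $3/4$ is optimal. The results apply to bandits, Markov decision processes (MDPs) and Markov games (MGs).

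## 1 Introduction

The time it takes to learn an outcome often depends on the outcome. A treatment that fails may be reported long before one that works, and a dissatisfied customer may answer later than a satisfied one. The feedback available at any moment is then a biased sample, and an algorithm designed for immediate feedback need not work on it.

The reduction of Yang et al. (2023, Theorem 1) covers single-agent and multi-agent problems at once. Consider episodes of length $H$ and an algorithm with $N$ batches and regret $R(K)$ over $K$ episodes. With probability $1-\delta$, their reduction has regret at most
$$\frac{R(K)}{q}+\frac{2HN\log(K/\delta)}{q}+HNd_\tau(q),\tag{1}$$
where $d_\tau(q)$ is the $q$-quantile of the delay. For subexponential delays, they also bound it by $R(K)+HN(\mathbb E[\tau]+C_\tau)$, where $C_\tau$ is a deviation term. Both proofs treat the trajectories that arrive first as ordinary samples. This leads to two questions:

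> 1. Is an additive reduction possible when delays are heavy-tailed and depend on the trajectory?
> 2. What is the smallest regret that any reduction can guarantee?

We settle both up to logarithmic factors. Table 1 lists the main special cases.

**Table 1.** Regret up to logarithms, for a base algorithm with $R(t)\le\min\{Ht,c\sqrt t\}$ and for $\bar\tau\ge1$. The second row is in expectation.

| Delays | Yang et al. (2023) | This work |
|---|---|---|
| Independent | $R(K)/q+HN/q+HNd_\tau(q)$ | $R(qK)/q+R(N)d_\tau(q)$ |
| Dependent, mean $\le\bar\tau$ given each trajectory | — | $R(K)+cN^{3/4}\bar\tau$ |
| Dependent, second moment $\le\bar\tau^2$ under each policy | — | $R(K)+c\sqrt N\bar\tau$ |
| Dependent, mean $\le\bar\tau$ under each policy | — | $c\sqrt{\bar\tau K}$ |

**Our Contributions.**

- **A stronger reduction.** Theorem 1 sharpens (1) and extends it to trajectory-dependent delays with arbitrary tails. The base algorithm remains a black box.
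- **A debiasing procedure.** Most batches use a short deadline. A few random batches wait longer and over-sample late trajectories, which cancels the bias to first order. This lowers the factor $N$ to $N^{3/4}$.
- **Matching lower bounds.** Theorem 2 shows that no learner does better on all problems that admit such a base algorithm.

### 1.1 Related Works

**Reductions for delayed feedback.** The closest work is Yang et al. (2023). Feeding stored feedback to a simulated learner goes back to Joulani et al. (2013) and Mandel et al. (2015). Recent papers treat adversarial delays in convex optimization (Ryabchenko et al., 2026), in games with gradient feedback (Esposito et al., 2026) and in adversarial MDPs (Kulkarni et al., 2026). They exploit the structure of their problems and do not apply to an arbitrary stochastic learner.

**Outcome-dependent delays.** Lancewicki et al. (2021) allow reward-dependent delays in multi-armed bandits and show that quantiles close to one govern the regret. For that problem, their specialised bound is better than our generic one. Schlisselberg et al. (2025) study bandits in which the delay is the payoff. We know of no earlier general reduction with an additive penalty for heavy-tailed dependent delays.

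**Algorithms with few batches.** Such algorithms exist for tabular MDPs (Zhang et al., 2022), linear MDPs (Gao et al., 2021) and zero-sum MGs (Yang et al., 2023; Qiao and Wang, 2024). This work improves the input to a reduction and complements ours.

**Techniques.** Our random deadlines adapt the randomized multilevel estimators of McLeish (2011) and Rhee and Glynn (2015). They debias an expectation, while we need the law of a whole batch to be nearly correct. We control it with the second-moment method for mixtures (Ingster and Suslina, 2003). We also use the standard doubling trick and online-to-batch conversion. The sequential part of our lower bound is a combination lock, as in lower bounds on batch complexity (Huang et al., 2022; Zhang et al., 2022).

## 2 Preliminary

**Notations.** Fix $K\ge2$ and $\delta\in(0,1)$, and put $\iota=\ln(16K/\delta)$. In our general bounds, $\tilde O$ hides only constants and powers of $\iota$. We write $N_t=\min\{N,t\}$.

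**Multi-agent Sequential Decision Making (MSDM).** In episode $k$ the learner plays a joint policy $\pi_k$, which produces a trajectory $o_k\sim P_{\pi_k}$. Mixtures of policies are policies. Each policy has a suboptimality $\Delta(\pi)\in[0,H]$ that is convex under mixing, and
$$\operatorname{Regret}(K)=\sum_{k=1}^K\Delta(\pi_k).$$
Examples are the value gap in bandits and MDPs, the duality gap in zero-sum MGs, and the positive part of the coarse correlated equilibrium gap in general-sum MGs. We need no other structure.

**MSDM with Delayed Feedback.** The pair $(k,o_k)$ is delivered at the end of episode $k+\tau_k$, where $\tau_k\in\{0,1,\dots,\infty\}$. Given the past, the joint law of $(o_k,\tau_k)$ depends only on $\pi_k$. Let $F$ be a distribution function on $\{0,1,\dots,\infty\}$, and let $d_\tau(q)=\min\{w:F(w)\ge q\}$.

**Assumption 1.** One of the following holds for all policies.

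- **(I) Independent delays:** $\tau$ has law $F$ and is independent of $o$.
- **(C) Conditional tail bound:** $\Pr[\tau\le w\mid o]\ge F(w)$ for all $w$ and $o$.
- **(M) Marginal tail bound:** $\Pr[\tau\le w]\ge F(w)$ for all $w$.

Each case contains the preceding one. Yang et al. (2023) analyse (I).

## 3 Multi-batched Algorithms for MSDMs

At the start of a batch, a multi-batched algorithm fixes a finite list of policies and a stopping rule. It runs through the list repeatedly and consults the rule after each complete pass. The run is cut off at the horizon. This covers both predetermined batches, as in phased elimination, and a single policy repeated until a counter or determinant doubles.

**Assumption 2.** For every horizon $t\le K$ there is an algorithm $\mathcal{ALG}_t$ that uses at most $N$ batches on every input. Without delays, its regret is at most $R(t)$ with probability at least $1-\delta$. On $(0,\infty)$, the function $R(t)$ is nondecreasing, and $R(t)/t$ is nonincreasing and at most $H$.

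A single algorithm with regret $\tilde R$ at horizon $K$ satisfies this: truncate it and take $R(t)=\min\{Ht,\tilde R\}$. Our reduction does not need to know $R$.

**Requests and stages.** We simulate $\mathcal{ALG}_t$ for $t$ a power of two. A *request* is a policy for which the simulation needs a trajectory, called its *answer*.

The length of a batch is unknown in advance, so we issue requests in chunks. The first chunk is one pass. Each later chunk contains as many passes as the batch has completed, and all chunks are truncated at the horizon. We answer a whole chunk and then feed the answers to $\mathcal{ALG}_t$ until its stopping rule fires. Each chunk is split into *stages* of at most
$$m=\lceil t/N_t\rceil\le 2t/N_t$$
requests.

Answers go unused only in the last chunk of a batch, and in that case the chunk repeats earlier passes. A batch has at most $1+\log_2t$ chunks. Hence every run satisfies:

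- **(S1)** There are at most $2t$ requests. Their total suboptimality is at most twice the regret of the simulated run.
- **(S2)** There are at most $N'=N_t(3+\log_2t)$ stages.

## 4 A Framework for Sequential Decision Making with Dependent Delays

The framework rests on three observations.

First, waiting can be cheap. After simulating $t/2$ episodes, the learner can wait by playing the mixture of their policies, at a cost of at most $2R(t)/t$ per episode.

Second, a small bias is harmless. Under (C), discarding trajectories that miss the deadline $d_\tau(1-\varepsilon)$ changes their density by a factor $1\pm O(\varepsilon)$. For $\varepsilon\approx t^{-1/2}$, this cannot turn a very unlikely failure on $t$ samples into a likely one.

Third, only a few stages need so long a deadline. Suppose the bias of a stage averages to zero over a random choice of deadline. Its $\chi^2$-divergence then falls from about $m\varepsilon^2$ to about $(m\varepsilon^2)^2$. Summing over $N$ stages permits $\varepsilon\approx N^{1/4}/\sqrt t$.

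**Algorithm 1 (the reduction).** Let $\pi_{\rm wait}$ be the policy played by a fresh copy of $\mathcal{ALG}_1$. For epochs $t=1,2,4,\dots$, until $K$ episodes have elapsed:

1. Simulate a fresh copy of $\mathcal{ALG}_t$, answering its stages as described below. Whenever the procedure waits, play $\pi_{\rm wait}$ and discard the feedback.
2. Replace $\pi_{\rm wait}$ by the uniform mixture of the $t$ policies of the simulated run.

**Answering under (I).** Make attempts with $\rho=1,2,4,\dots$ until one finishes. An attempt first waits $\rho t$ episodes and then starts $\mathcal{ALG}_t$ afresh. In each stage it plays every request $\rho$ times and waits $\rho m$ episodes. The answer to a request is its first copy with delay at most $\rho m$. If some request has no such copy, the attempt is aborted. This procedure does not use $F$.

**Answering under (C) or (M).** Let $w_j=d_\tau(1-2^{-j})$.

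Under (M), let $J\ge1$ be minimal with $2^J\ge t$, and put $j_0=J$.

Under (C), let $J\ge1$ be minimal with $4^J\ge t$, and let $a$ be the least integer with $4^a\ge100Jt/\sqrt{N_t}$. Put
$$j_0=\min\big\{J,\ \max\{a,\lceil\log_4N_t\rceil\}\big\},\qquad k_j=4^{j-a}\quad(j_0<j\le J).$$
If $j_0<J$, then $j_0\ge a$, so $\sum_j1/k_j\le1/3$.

**Algorithm 2 (one stage).**

1. Draw one level $\Lambda$ for the whole stage. For $j_0<j\le J$, take $\Lambda=j$ with probability $1/k_j$. Otherwise take $\Lambda=j_0$.
2. Play $\lceil2\iota\rceil$ *ordinary* copies of each request. If $\Lambda>j_0$, also play $k_\Lambda$ *extra* copies of each.
3. Answer each request with its first extra copy whose delay lies in $(w_{\Lambda-1},w_\Lambda]$. If there is none, use its first ordinary copy with delay at most $w_{j_0}$. If that also fails, answer arbitrarily.
4. Wait only until all answers are determined.

Throughout, "first" refers to the order of play.

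Up to logarithms, the following quantities bound the time needed to simulate $t$ episodes:
$$T_{\rm I}(t)=\inf_{0<q<1}\{t/q+N_t\,d_\tau(q)\},$$
$$T_{\rm C}(t)=t+\sup_{\frac1{2\sqrt t}\le\varepsilon\le\frac12}\min\{N,\ t\varepsilon,\ \sqrt N\,t\varepsilon^2\}\;d_\tau(1-\varepsilon),$$
$$T_{\rm M}(t)=t+\sup_{\frac1{2t}\le\varepsilon\le\frac12}\min\{N,\ t\varepsilon\}\;d_\tau(1-\varepsilon).$$
For each case $\bullet\in\{\rm I,C,M\}$, define the following maximum over integers:
$$\Phi_\bullet(K)=\max_{1\le t\le K}\ \frac{R(t)}t\,\min\{K,T_\bullet(t)\}.$$

**Theorem 1.** Under Assumption 2, Algorithm 1 has the following guarantees.

- Under (I), $\operatorname{Regret}(K)\le\tilde O(\Phi_{\rm I}(K))$ with probability $1-O(\delta\log^2K)$.
- Under (C), $\mathbb E[\operatorname{Regret}(K)]\le\tilde O(\Phi_{\rm C}(K)+HK\sqrt\delta)$.
- Under (M), $\operatorname{Regret}(K)\le\tilde O(\Phi_{\rm M}(K))$ with probability $1-O(\sqrt\delta\log K)$.

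**Theorem 2.** Fix $H,N\ge2$, any $K,\delta,F$, any $R$ as in Assumption 2, and a case $\bullet$. There is a finite class of single-agent MDPs satisfying Assumption 2, with delays satisfying case $\bullet$, such that every learner has
$$\mathbb E[\operatorname{Regret}(K)]=\Omega\big(\Phi_\bullet(K)/\iota\big)$$
on some member. The learner may know the class and need not use the base algorithm.

The proofs are in Appendices A and B. In all our hard instances, the sequence $\tau_1,\tau_2,\dots$ is i.i.d. Thus (1) really requires independence from the trajectories as well.

The next corollary, proved in Appendix C, makes the bounds explicit.

**Corollary 1.** Suppose $R(t)\le c\sqrt t$ and $\bar\tau\ge1$. With the probabilities of Theorem 1, or in expectation where indicated, the following regret bounds are achievable.

**(a)** Under (I): $\tilde O\big(R(qK)/q+R(N)d_\tau(q)\big)$, for all $q\in(0,1)$ simultaneously. Under (M): $\tilde O\big(R(K)+R(N)d_\tau(1-\frac1{2K})\big)$.

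**(b)** If $\mathbb E[\tau\mid o]\le\bar\tau$ always: $\tilde O\big(R(K)+cN^{3/4}\bar\tau+HK\sqrt\delta\big)$ in expectation. If $\bar\tau$ is unknown, the same holds with middle term $HN^{3/2}\bar\tau^2$.

**(c)** If $\mathbb E[\tau^2]\le\bar\tau^2$ under every policy: $\tilde O\big(R(K)+c\sqrt N\bar\tau\big)$.

**(d)** If $\mathbb E[\tau]\le\bar\tau$ under every policy: $\tilde O(c\sqrt{\bar\tau K})$.

For $H,N\ge2$, $R(t)=\min\{Ht,c\sqrt t\}$ and $K\ge\bar\tau\lceil\max\{c^2/H^2,4N^{3/2}\}\rceil$, the terms $cN^{3/4}\bar\tau$, $c\sqrt N\bar\tau$ and $c\sqrt{\bar\tau K}$ are necessary up to logarithms.

Since $R(qK)\le R(K)$ and $R(N)\le HN$, part (a) contains both bounds of Yang et al. (2023) up to logarithms. Their subexponential bound no longer needs independence. For square-root regret, their factor $1/q$ becomes $1/\sqrt q$.

## 5 Results for Markov Games, MDPs and Bandits

We use the following published high-probability guarantees.

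| Setting and source | Regret, up to logarithms | Batches, up to logarithms |
|---|---|---|
| Tabular zero-sum MG (Yang et al., 2023) | $\sqrt{H^3SABt}+H^3S^2AB$ | $HSAB$ |
| Linear zero-sum MG (Yang et al., 2023); linear MDP (Gao et al., 2021) | $\sqrt{d^3H^4t}$ | $dH$ |
| Linear bandit, phased elimination (Lattimore and Szepesvári, 2020) | $d\sqrt t$ | $1$ |

Here $S$ is the number of states, $A$ and $B$ count the players' actions, and $d$ is the feature dimension.

**Corollary 2.** Suppose delays depend arbitrarily on the trajectory, subject to $\mathbb E[\tau\mid o]\le\bar\tau$ for a known $\bar\tau\ge1$. The expected regret of Algorithm 1 is

- $\tilde O\big(\sqrt{H^3SABK}+H^3S^2AB+H^{11/4}S^{7/4}(AB)^{5/4}\bar\tau\big)$ in tabular zero-sum MGs;
- $\tilde O\big(\sqrt{d^3H^4K}+d^{9/4}H^{11/4}\bar\tau\big)$ in linear zero-sum MGs and linear MDPs;
- $\tilde O(d\sqrt K+d\bar\tau)$ in linear bandits.

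*Proof.* Cap each regret bound at $Ht$ and apply Corollary 1(b) with $\delta=K^{-2}$. In the first case, $\min\{Ht,H^3S^2AB\}\le H^2S\sqrt{ABt}$ gives $c=\tilde O(H^2S\sqrt{AB})$. ∎

## 6 Conclusion and Future Work

We have characterised, up to logarithms, the regret under delays that follows from a regret bound and a batch count without delays.

Several questions remain. Our reduction loses logarithmic factors that (1) does not. With dependent delays, its optimal rates require a known tail bound. The $N^{3/4}$ rate is proved only in expectation; taking $j_0=J$ gives a high-probability bound with $N$ in its place. Finally, our hard instances have very large state and action spaces, so particular classes such as tabular MDPs may admit smaller penalties.

## A Proof of Theorem 1

Epoch $t$ takes at least $t$ episodes, so only the $O(\log K)$ epochs with $t\le K$ occur. We draw the randomness of every epoch in advance. Each simulated run is then defined in full, even if the horizon or an infinite wait interrupts it. Costs are nonnegative, so we may charge for all its requests.

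Call a run *good* if its regret is at most $R(t)$. If the run that supplied $\pi_{\rm wait}$ for epoch $t$ is good, convexity gives
$$\Delta(\pi_{\rm wait})\le2R(t)/t.\tag{2}$$
For $t=1$, this holds with probability at least $1-\delta$ by the initialization.

### A.1 Independent Delays

Complete each aborted run with fresh exact samples, for the analysis only. Answers are selected using delays alone, so every run has the undelayed law. Only attempts with $\rho t\le K$ play requests. There are $O(\log^2K)$ of them, and all are good with probability $1-O(\delta\log^2K)$.

Fix an epoch. If $T_{\rm I}(t)<\infty$, choose $q$ with $T:=t/q+N_td_\tau(q)\le2T_{\rm I}(t)$. The first attempt with $\rho t\ge\iota T$ has $\rho\ge\iota/q$ and $\rho m\ge d_\tau(q)$. It aborts with probability at most $2t(1-q)^\rho\le\delta$. Outside this event, every attempt of the epoch has $\rho t\le4\iota T_{\rm I}(t)$. This is also trivially true when $T_{\rm I}(t)=\infty$.

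By (S1), the requests of an attempt cost at most $2\rho R(t)$. By (S2), the attempt waits at most $\rho t+N'\rho m=O(\iota\rho t)$ episodes. Sum over the dyadic values of $\rho$, use (2), and note that the total wait is also at most $K$. The epoch costs
$$O(\iota^2)\,\frac{R(t)}t\min\{K,T_{\rm I}(t)\}.$$
Summing over epochs proves case (I).

### A.2 Dependent Delays

Each ordinary copy meets its deadline with probability at least $1/2$. The arbitrary answer in Algorithm 2 is therefore needed with probability at most $2te^{-\iota}\le\delta$ per epoch. We analyse the version that draws further ordinary copies for free in this event. It agrees with the real algorithm outside an event of probability $O(\delta\log K)$.

**Lemma 3.** Condition on the past, and consider a stage with requests $\pi_1,\dots,\pi_r$, where $r\le m$. Its answers have a joint density $z$ with respect to $\bigotimes_iP_{\pi_i}$. Under this product law, $\mathbb E[z^2]\le e^{5r/t}$.

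*Proof.* Fix a request $\pi$. Expectations and inner products of functions of $o$ are taken under $P_\pi$. Put $f_j(o)=\Pr[\tau\le w_j\mid o]$. The first ordinary copy that meets its deadline has density
$$u=f_{j_0}/\mathbb Ef_{j_0}.$$

Under (M), $\mathbb Eu^2\le1/\mathbb Ef_J\le1+2/t$. The answers are independent, so the claim follows.

Under (C), $f_j\in[1-2^{-j},1]$, so $u\le2$ and $|u-1|\le2^{1-j_0}$. If $j_0=J$, then $\mathbb Eu^2\le1+4/t$, and the claim follows in the same way.

Now assume $j_0<J$ and put $\alpha=2^{-a}$. Then
$$\alpha^2\le\frac{\sqrt{N_t}}{100Jt},\qquad k_j=4^j\alpha^2,\qquad|u-1|\le2\alpha.$$

*The law at one level.* For $j>j_0$, define
$$\beta_j=f_j-f_{j-1},\quad g_j=\mathbb E\beta_j,\quad v_j=\beta_j-g_ju,\quad s_j=\sum_{i=0}^{k_j-1}(1-g_j)^i.$$
Both $\beta_j$ and $g_j$ lie in $[0,2^{1-j}]$, and $|v_j|\le2^{2-j}$.

Given $\Lambda=j$, the extra copies contribute the subprobability density $s_j\beta_j$. None of them is used with probability $1-s_jg_j$. The answer therefore has density $1+h^j$, where
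$$h^j=u-1+s_jv_j.$$
Also put $h^{j_0}=u-1$ and $k_{j_0}=1$. For $j>j_0$ we have $|s_jv_j|\le4\alpha\sqrt{k_j}$ and $k_j\ge4$. Hence
$$|h^j|\le5\alpha\sqrt{k_j}\quad(j_0\le j\le J),\qquad\mathbb E[k_\Lambda]\le J.\tag{3}$$

*The average over levels.* The sum of the $v_j$ telescopes:
$$u+\sum_{j>j_0}v_j=f_J+(1-\mathbb Ef_J)u.$$
The right side is within $2^{1-J}\le2/\sqrt t$ of one. Moreover, $0\le1-s_j/k_j\le k_jg_j/2$, so $|(1-s_j/k_j)v_j|\le4\alpha^2$. Thus $\bar h=\mathbb E_\Lambda h^\Lambda=u-1+\sum_{j>j_0}(s_j/k_j)v_j$ satisfies
$$|\bar h|\le2/\sqrt t+4J\alpha^2\le2.04/\sqrt t.\tag{4}$$

*The whole stage.* Add a subscript $i$ for the $i$-th request. The answers are independent given $\Lambda$. Let $\Lambda'$ be an independent copy of $\Lambda$, and put $X=\sum_i\langle h_i^\Lambda,h_i^{\Lambda'}\rangle$. Then
$$\mathbb E[z^2]=\mathbb E_{\Lambda,\Lambda'}\prod_i\big(1+\langle h_i^\Lambda,h_i^{\Lambda'}\rangle\big)\le\mathbb Ee^X.$$
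Here each factor is nonnegative, being an inner product of densities.

By (3) and $k_J\le4t\alpha^2$, we have $|X|\le100mt\alpha^4\le1$. By (3) and (4),
$$\mathbb EX=\sum_i\|\bar h_i\|^2\le\frac{4.2\,r}t,\qquad\mathbb EX^2\le(25r\alpha^2J)^2\le\frac{r^2N_t}{16t^2}\le\frac r{8t}.$$
The inequality $e^X\le1+X+X^2$ finishes the proof. ∎

**Lemma 4.** Each simulated run is good with probability at least $1-e^5\sqrt\delta$.

*Proof.* Requests depend only on earlier answers and on the random seed of $\mathcal{ALG}_t$. Compare the law of the seed and answers with the law in which all answers are exact samples. The likelihood ratio is $Z=\prod_sz_s$, with one factor per stage.

Let stage $s$ have $r_s$ requests. Under the exact law, Lemma 3 shows that the partial products of $z_s^2e^{-5r_s/t}$ form a supermartingale. Since $\sum_sr_s\le2t$, we get $\mathbb EZ^2\le e^{10}$. Under the exact law the run fails with probability at most $\delta$. Cauchy–Schwarz gives the claim. ∎

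**Lemma 5.** With probability at least $1-\delta$, epoch $t$ waits $O(\iota^3T_\bullet(t))$ episodes.

*Proof.* Give each stage an index. If $\Lambda>j_0$, the index is $\Lambda$. Otherwise it is the least $j\in\{1,\dots,j_0\}$ such that the first ordinary copy of every request has delay at most $w_j$, or $j_0$ if no such $j$ exists. A stage of index $j$ waits at most $w_j$ episodes. Let $n_j$ count these stages.

We use the following Chernoff bound. If adapted indicators have conditional means summing to at most $\mu$, their sum exceeds $2\mu+\iota$ with probability at most $e^{-\iota}$.

A stage of index $2\le j\le j_0$ contains a first copy with delay above $w_{j-1}$. Each of the at most $2t$ first copies has this property with probability at most $2^{1-j}$. Also, $n_j\le N'$ and $t2^{-j}\ge1/2$ for every $j\le J$. With probability at least $1-Je^{-\iota}\ge1-\delta$, therefore,
$$n_j=O\big(\iota\min\{N_t,t2^{-j}\}\big)\quad(j\le j_0),\qquad n_j\le2N'/k_j+\iota\quad(j>j_0).$$
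Under (M), summing $n_jw_j$ proves the lemma.

Under (C), we claim that
$$n_j=O\big(\iota^2\min\{N_t,\ t2^{-j},\ \sqrt{N_t}\,t4^{-j}\}\big).\tag{5}$$
Minimality of $a$ gives $N_t4^a\le400J\sqrt{N_t}\,t$. There are three cases.

- If $j\le\min\{a,j_0\}$, then $N_t\le400J\sqrt{N_t}\,t4^{-j}$.
- If $a<j\le j_0$, then $2^j\le2\sqrt{N_t}$, so $t2^{-j}\le2\sqrt{N_t}\,t4^{-j}$.
- If $j>j_0$, then $N'/k_j=O(\iota^2\sqrt{N_t}\,t4^{-j})$. Here $\sqrt{N_t}\,t4^{-j}\le t2^{-j}$, and the additive $\iota$ is absorbed because $t4^{-j}\ge1/4$.

Together with $n_j\le N'$, this proves (5). Each $2^{-j}$ lies in $[1/(2\sqrt t),1/2]$, so summing $n_jw_j$ proves the lemma. ∎

We now add up the costs. With probability $1-O(\sqrt\delta\log K)$, no arbitrary answer is needed, all runs are good, and Lemma 5 holds in every epoch. On this event, (2) bounds the total cost of waiting by $\tilde O(\Phi_\bullet(K))$. By (S1), the ordinary copies of epoch $t$ cost $O(\iota R(t))$, and $R(t)\le\Phi_\bullet(K)$. This proves case (M), which has no extra copies.

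Under (C), the level of a stage is independent of its requests and of the past. By (3), (S1) and Lemma 4, the extra copies of epoch $t$ have expected cost at most
$$2J\big(R(t)+e^5\sqrt\delta\,Ht\big).$$
Bounding the regret by $HK$ outside the good event proves case (C). ∎

## B Proof of Theorem 2

Let $t_0\le K$ attain the maximum in $\Phi_\bullet(K)$. In cases (C) and (M), choose $\varepsilon$ attaining at least half the supremum in $T_\bullet(t_0)$, and put $D=d_\tau(1-\varepsilon)$, which may be infinite.

Let $\lambda=C\iota$ for a large absolute constant $C$. In this appendix, set
$$b=\begin{cases}\min\{N-1,t_0\}&\text{in cases (I), (C)},\\ \min\{N-1,\lceil t_0\varepsilon\rceil\}&\text{in case (M)},\end{cases}\qquad m=\lceil\lambda t_0/b\rceil,\qquad t=bm.$$
Then $\lambda t_0\le t\le2\lambda t_0$ and $m\ge2$.

### B.1 The Instances

Let $\mathcal X$ be a large finite set of names. A *block* is an $m$-tuple of names. The actions are the *chains*, meaning sequences of at most $b$ blocks. For each chain $\sigma$ with fewer than $b$ blocks, an instance specifies disjoint sets $U_\sigma^+,U_\sigma^-\subset\mathcal X$ of size $Q$. We take $Q$ large and then $|\mathcal X|/Q$ large.

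Every episode draws a hidden sign $s\in\{\pm1\}$. It is uniform in cases (I) and (C). In case (M), it is $-1$ with probability $\varepsilon$.

Only the first action of an episode matters. A chain $\sigma$ with fewer than $b$ blocks leads to a zero-reward absorbing state labelled by a uniform name from $U_\sigma^s$.

A full chain $(B_1,\dots,B_b)$ is *valid* if each $B_i$ consists of distinct names from $U_\sigma^+\cup U_\sigma^-$, where $\sigma=(B_1,\dots,B_{i-1})$. Let $Y_i$ be the sum of the signs of the names in $B_i$. A valid chain *wins* if it passes the following test.

- **(I)** There is no test.
- **(M)** Every block contains a negative name.
- **(C)** Both $\sum_iY_i\le\sqrt{2t\iota}$ and $\sum_i(Y_i^2-m)\le\Gamma$ hold, where $\Gamma=(C_0+4)m\iota\sqrt b$.

The absolute constant $C_0$ comes from Bernstein's inequality for subexponential variables. If $Z_1,\dots,Z_b$ are independent centred sums of $m$ independent signs each, then with probability at least $1-2e^{-\iota}$,
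$$\Big|\sum_i(Z_i^2-\mathbb EZ_i^2)\Big|\le C_0m\iota\sqrt b.\tag{6}$$

A winning chain leads to a winning absorbing state and earns total reward $\Delta=R(t)/t\le H$, spread evenly over the $H$ steps. All other full chains lead to one zero-reward state.

The delays are as follows.

- **(I)** The delay is drawn independently from $F$.
- **(M)** The delay is $D$ if $s=-1$, and zero otherwise.
- **(C)** If $s=-1$, the delay is $D$ with probability $\varepsilon$. In all other situations it is zero.

Since $F(w)<1-\varepsilon$ for $w<D$, Assumption 1 holds. The delays are i.i.d. in each case.

**The base algorithm.** Starting from the empty chain, play the current chain $m$ times and append the resulting block. After $b$ batches, play the full chain forever. This uses at most $N$ batches.

A name repeats within a block with probability at most $t^2/Q$. In case (C), the test fails with probability at most $3e^{-\iota}$, by Hoeffding's inequality and (6). In case (M), $b\le2t_0\varepsilon$ gives $m\varepsilon\ge\lambda/2$, so the test fails with probability at most $Ke^{-\lambda/2}$.

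Thus the chain wins with probability at least $1-\delta$ in every instance. In particular, the optimal value is $\Delta$. On this event, the regret at any horizon $t'$ is at most $\Delta\min\{t',t\}\le R(t')$. Assumption 2 follows.

### B.2 Reduction to an Ideal Process

Draw the pairs $(U_\sigma^+,U_\sigma^-)$ uniformly and independently, and fix a learner. We may let the learner see the actions sampled from its policies. Until its first win, the interaction agrees with a *blind* process in which every full chain is reported as losing.

In the blind process, condition on what the learner has seen. The law of $U_\sigma^+\cup U_\sigma^-$ is invariant under permutations of $\mathcal X$ that fix the names delivered in response to $\sigma$. Any other given name therefore belongs to this set with probability at most $2Q/|\mathcal X|$. So, except with probability $2KtQ/|\mathcal X|$, the learner never uses a name that is valid for its prefix before receiving it in response to that prefix.

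Unless an element of some $U_\sigma^\pm$ is drawn twice, the responses to each $\sigma$ are uniform distinct names, independent of the signs. Hence the blind transcript, including signs and delays, is within total variation $O(K^2/Q)$ of an *ideal* process. In the ideal process, names are i.i.d. uniform and independent of all signs and delays. Choose $Q$ and $\mathcal X$ so that these two errors total at most $1/4$.

Consider a full chain that is played. Let $e_i$ be the first episode whose action begins with its first $i$ blocks, so $e_0=1$. Call the chain *honest* if, for each $i$, the names in $B_i$ come from $m$ distinct episodes that played the preceding prefix and were delivered before $e_i$. These episodes occur no earlier than $e_{i-1}$. In particular,
$$e_b-1\ge bm\ge t_0.\tag{7}$$

Outside the guessing event above, every winning chain is honest. It therefore suffices to prove the following claim.

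**Claim.** In the ideal process, with probability at least $1/2$, every honest chain that is played within $K$ episodes and passes the test has $e_b-1=\Omega(T_\bullet(t_0))$.

Indeed, the real learner then loses in $\Omega(\min\{K,T_\bullet(t_0)\})$ episodes with probability at least $1/4$. Each loss costs $\Delta\ge R(t_0)/(2\lambda t_0)$, which gives the theorem.

### B.3 Proof of the Claim

**Case (M).** Every block contains a name with delay $D$. Hence $e_b-1\ge bD\ge\frac12\min\{N,t_0\varepsilon\}D$. Combine this with (7).

**Case (I).** If all delays are infinite, no honest chain exists. Otherwise let $u$ be the least positive integer with $uF(u)>m/2$.

Put $\zeta_0=1$. Let $\zeta_i$ be the first episode by whose start $m$ episodes numbered at least $\zeta_{i-1}$ have been delivered. By induction, $e_i\ge\zeta_i$ for every honest chain. Each $\zeta_i$ is determined by the delays of earlier episodes, so the increments are i.i.d. Markov's inequality gives
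$$\Pr[\zeta_i-\zeta_{i-1}<u]\le(u-1)F(u-1)/m\le1/2.$$
Thus $\zeta_b-1\ge bu/2$ with probability at least $1/2$.

For $q=m/(2u)<F(u)$ we have $d_\tau(q)\le u$. Therefore $T_{\rm I}(t_0)\le bm/q+2bu=4bu$, as required.

**Case (C).** If $D=0$, (7) suffices. Otherwise call a name *slow* if its delay is $D$.

Condition on all names, all delays and the learner's random seed. This fixes every action and leaves the signs independent. A slow name has sign $-1$. Any other name has mean sign
$$\mu=\frac{\varepsilon}{2-\varepsilon}\in[\varepsilon/2,\varepsilon].$$

Fix an honest chain. Let $\kappa_i$ count the slow names in block $i$, let $\kappa=\sum_i\kappa_i$, and let $r$ count the blocks with $\kappa_i>0$. Then $e_b-1\ge rD$. We show that the chain passes with probability at most $3e^{-\iota}$ whenever
$$r<r_0:=\min\{b/64,\ t_0\varepsilon,\ \sqrt b\,t_0\varepsilon^2\}.$$
Write $Y_i=\theta_i+Z_i$, where $\theta_i=\mathbb EY_i=m\mu-(1+\mu)\kappa_i$.

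*Suppose $\kappa<t\mu/4$.* Then $\sum_i\theta_i\ge t\mu/2$. Since $t\mu^2\ge\lambda/16$, this exceeds $2\sqrt{2t\iota}$ for large $C$. By Hoeffding's inequality, the first condition of the test holds with probability at most $e^{-\iota}$.

*Suppose $\kappa\ge t\mu/4$.* With probability at least $1-e^{-\iota}$, Hoeffding's inequality gives
$$2\sum_i\theta_iZ_i\ge-2\sqrt{2m\iota\sum_i\theta_i^2}\ge-\frac12\sum_i\theta_i^2-4m\iota.$$
We also have
$$\theta_i^2\ge\kappa_i^2-4m\mu\kappa_i+m^2\mu^2,\qquad\mathbb EZ_i^2\ge m-\kappa_i-m\mu^2,\qquad\sum_i\kappa_i^2\ge\frac{\kappa^2}r.$$
Combine these with (6) and $m\ge2$. With probability at least $1-3e^{-\iota}$,
$$\sum_i(Y_i^2-m)\ge\frac{\kappa^2}{2r}-(2m\mu+1)\kappa-\Gamma.$$

The bound $r<b/64$ gives $\kappa/r\ge16m\mu$, and $r<t_0\varepsilon$ gives $\kappa/r\ge\lambda/8\ge8$. So the right side is at least $\kappa^2/(4r)-\Gamma$. Finally, $r<\sqrt b\,t_0\varepsilon^2$ gives
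$$\frac{\kappa^2}{4r}\ge\frac{t^2\mu^2}{64\sqrt b\,t_0\varepsilon^2}\ge\frac{\lambda m\sqrt b}{256}>2\Gamma$$
for large $C$. The second condition of the test then fails.

At most $K$ chains are played, and $3Ke^{-\iota}<1/2$. So, with probability at least $1/2$, every honest chain that passes has $e_b-1\ge r_0D$.

It remains to check that $r_0=\Omega(\min\{N,t_0\varepsilon,\sqrt N\,t_0\varepsilon^2\})$. This is immediate if $b=N-1$. If $b=t_0$, then $\varepsilon\ge1/(2\sqrt{t_0})$ gives $r_0\ge t_0\varepsilon/32$. Together with (7), this proves the claim. ∎

## C Proof of Corollary 1

**Upper bounds.** The monotonicity conditions on $R$ give
$$\frac{R(t)}t\min\{K,t/q\}\le\frac{R(qK)}q,\qquad\frac{R(t)}tN_t\le R(N).$$
These prove (a).

Under a $p$-th moment bound $\bar\tau^p$, Markov's inequality allows $F(w)=\max\{0,1-(\bar\tau/(w+1))^p\}$. For this $F$, $d_\tau(1-\varepsilon)\le\bar\tau\varepsilon^{-1/p}$. Bounding a minimum by a geometric mean yields
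$$\text{(b)}\ \ T_{\rm C}(t)\le t+N^{3/4}\sqrt t\,\bar\tau,\qquad\text{(c)}\ \ T_{\rm M}(t)\le t+\sqrt{Nt}\,\bar\tau.$$
In (d), $T_{\rm M}(t)\le2t\bar\tau$, so $\min\{K,T_{\rm M}(t)\}\le\sqrt{2Kt\bar\tau}$. Substituting into $\Phi$ proves (b)–(d).

**Unknown $\bar\tau$.** In epoch $t$, use the guess $\bar\tau_t=\sqrt t/N^{3/4}$. For $t\ge2N^{3/2}\bar\tau^2$, the guesses of this epoch and its predecessor are valid, and $T_{\rm C}(t)\le2t$. By Appendix A, these epochs cost $\tilde O(R(K)+HK\sqrt\delta)$ in expectation.

In any epoch, whatever the true delays, the expected wait of a stage is at most
$$w_{j_0}+\sum_{j>j_0}w_j/k_j\le2^{j_0+1}\bar\tau_t.$$
Since $2^{j_0}=\tilde O(\sqrt t/N_t^{1/4}+\sqrt{N_t})$, the epoch has expected length $\tilde O(t+N^{3/2})$. The earlier epochs therefore cost $\tilde O(HN^{3/2}\bar\tau^2)$.

**Necessity.** Let $F$ put mass $2\varepsilon$ on $D=\lfloor\bar\tau(2\varepsilon)^{-1/p}\rfloor$ and the rest on zero. Its $p$-th moment is at most $\bar\tau^p$, and $d_\tau(1-\varepsilon)=D\ge\bar\tau\varepsilon^{-1/p}/4$. Put $t_*=\lceil\max\{c^2/H^2,4N^{3/2}\}\rceil$, and evaluate $\Phi$ as follows.

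- For (b), take $p=1$, $t=t_*$ and $\varepsilon=N^{1/4}/\sqrt t$. This gives $\Phi_{\rm C}(K)\ge cN^{3/4}\bar\tau/4$.
- For (c), take $p=2$, $t=t_*$ and $\varepsilon=N/t$. This gives $\Phi_{\rm M}(K)\ge c\sqrt N\bar\tau/4$.
- For (d), take $p=1$, $t=\lceil K/\bar\tau\rceil$ and $\varepsilon=1/(2t)$. This gives $\Phi_{\rm M}(K)=\Omega(c\sqrt{\bar\tau K})$.

Theorem 2 completes the proof. ∎
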